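# An Adaptive hp-LDG Method for Box-Constrained Dirichlet Boundary Control: Diffusion-Uniform Exponential Convergence for Constant Coefficients and Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^2$ Dirichlet boundary control of a convection–diffusion equation on a convex polygon, with finite constant bounds on the control. The velocity is a constant unit vector, the reaction coefficient is a positive constant, and the data are analytic up to jumps across finitely many streamlines. We construct an adaptive $hp$ local discontinuous Galerkin method whose control and state errors are at most $C\exp(-bN^{1/20})$, where $N$ is the number of unknowns. The constants are independent of the diffusion coefficient $\epsilon\in(0,1]$, and nothing is assumed about the active set. The main step shows that, up to an error $\tau$, the optimal control has at most $C|\log\tau|^5$ switching points, uniformly in $\epsilon$.

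## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$. We consider the problem

$$\min_{u\in U^{\rm ad}}\ J(y,u):=\tfrac12\|y-y^d\|_{0,\Omega}^2+\tfrac\omega2\|u\|_{0,\Gamma}^2 \tag{1.1}$$

subject to

$$-\epsilon\Delta y+\beta\cdot\nabla y+\alpha y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma, \tag{1.2}$$

where $U^{\rm ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\}$ with real numbers $u_a<u_b$.

Benner, Hinze and Yücel [1] discretize this problem by the local discontinuous Galerkin (LDG) method with linear elements. Their analysis leads to the order $h^{1/2}$, with constants that depend on $\epsilon$. They suggest that stability may cost accuracy in this setting, and they propose adaptive methods for the convection-dominated case as future work.

That case is difficult because the layers interact with the constraints. The control has kinks whose number and position are unknown. Each kink on the inflow boundary produces an interior layer in the state, which the adjoint equation carries back to the control. For $\epsilon=0$ this loop does not smooth at all.

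**Contribution:** Let $\beta$ be a constant unit vector and $\alpha>0$ a constant, and let $f,y^d$ be analytic up to jumps across finitely many streamlines (Assumption 2.1). Under these hypotheses we prove two results, with constants independent of $\epsilon\in(0,1]$.

Theorem 4.4 describes the optimal control. For small $\tau$, the boundary splits into at most $C|\log\tau|^5$ arcs, on each of which the control equals $u_a$, equals $u_b$, or has vanishing reduced gradient, up to a total $L^2$ error $\tau$. No strict complementarity or other hypothesis on the solution is needed.

Theorem 4.5 gives an adaptive algorithm that produces an $hp$-LDG discretization with $N$ unknowns and

$$\|u-u_h\|_{0,\Gamma}+\|y-y_h\|_{0,\Omega}\le C\exp(-bN^{1/20}).$$

To reach accuracy $\tau$, it solves $O(|\log\tau|)$ linear systems whose size is polynomial in $|\log\tau|$. The scheme uses anisotropic meshes. It also tapers the boundary datum at its jumps and bounds the diffusion from below, and the effect of both modifications is included in the estimate.

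For fixed diffusion, finite element approximations of Dirichlet control problems are analyzed in [2, 3, 4, 5], with control errors of order at most $h^{3/2}$. Hybridizable DG methods for unconstrained problems with convection are treated in [6, 7]. Chen, Singler and Zhang [7] address dominant convection. They assume that $\epsilon$ is smaller than the mesh size, and their constant depends on norms of the exact solution. For the state equation alone, Bouck and Walkington [8] prove convergence as $(h,\epsilon)\to0$ without any relation between the two parameters.

For Neumann control with box constraints, boundary concentrated elements give the rate $N^{-1}$ [9]. The closest earlier result is that of Wachsmuth and Wurst [10]. They prove exponential convergence for such problems with fixed diffusion, assuming finitely many switching points and refining the mesh toward them. Diffusion-uniform exponential convergence without control is known for one-dimensional convection–diffusion [11] and for reaction–diffusion on polygons [12]. We know of no published result that gives it for a constrained boundary control problem.

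We use several established ideas:

- complex deformations [13] and exponential weights [14] from spectral theory;
- the realization of Stieltjes symbols by strings, which goes back to Stieltjes and Krein (see [15, 16]);
- a Courant-type nodal argument, related to Lewy's work on coincidence sets [17] and to total positivity in planar networks [18];
- iteration with coarsening [19], and the LDG energy analysis of [20].

Section 2 proves regularity estimates that are uniform in $\epsilon$. Section 3 defines the scheme and the algorithm, Section 4 contains the error estimates, and Section 5 concludes.

## 2 Regularity and optimality system

We write $\|\cdot\|_{m,D}$ for the norm of $H^m(D)$, and $\|\cdot\|_D$ or $\|\cdot\|$ for $L^2$ norms. The $L^2$ products on domains and curves are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. The outer normal is $\mathbf n=(n_1,n_2)$. The following assumption holds throughout.

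**Assumption 2.1.** *$\Omega$ is a convex polygon, $0<\epsilon\le1$, $\beta=(1,0)^T$, and $\alpha,\omega>0$ and $u_a<u_b$ are real constants. There are heights $\eta_0<\dots<\eta_r$, running from the bottom to the top of $\Omega$ and including the heights of all vertices, with the following property. On each slab $\Omega\cap\{\eta_{j-1}<x_2<\eta_j\}$, the functions $f$ and $y^d$ extend analytically to a neighborhood of the closed slab. They do not depend on $\epsilon$.*

A rotation reduces any constant unit velocity to this one. Edges parallel to $\beta$ are allowed. Positive constants $C,c$ may depend on the data in Assumption 2.1, but never on $\epsilon$ or on discretization parameters.

Write $\Omega=\{l(x_2)<x_1<l(x_2)+d(x_2)\}$, and introduce coordinates by $x_1=l(\eta)+\xi d(\eta)$, $x_2=\eta$. On each slab $l$ and $d$ are affine, and

$$\partial_\xi=d\,\partial_1,\qquad \partial_\eta=\partial_2+(l'+\xi d')\partial_1. \tag{2.1}$$

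An interval $I$ is *interior* if its concentric triple $3I$ lies in some $[\eta_{j-1},\eta_j]$. Then $d_I:=\min_{2I}d\ge c|I|$ by concavity, and $\max_{2I}d\le5d_I$. We put $\Gamma^-=\{n_1<0\}$ and $\Gamma^+=\Gamma\setminus\Gamma^-$.

Let $A=-\epsilon\Delta+\partial_1+\alpha$ and $A^*=-\epsilon\Delta-\partial_1+\alpha$. On a convex polygon, $\Delta:H^2\cap H_0^1\to L^2$ is bijective and $\|D^2w\|=\|\Delta w\|$ [21]. For $F\in L^2(\Omega)$ set $S^*F=-\epsilon\partial_nz$, where $A^*z=F$ and $z|_\Gamma=0$. The adjoint operator $S$ maps $v\in L^2(\Gamma)$ to the very weak solution of $Ay=0$, $y|_\Gamma=v$.

The state is $y(v)=Sv+y(0)$, and the reduced functional $\widehat J(v)=J(y(v),v)$ has the gradient

$$\widehat J'(v)=\omega v+\sigma(v),\qquad \sigma(v)=S^*(y(v)-y^d).$$

Its Hessian is $\omega+K$, where $K=S^*S$. The optimal control $u\in U^{\rm ad}$ and $\lambda=\widehat J'(u)$ are characterized by

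$$\lambda\,(u-w)\le0\quad\text{a.e. on }\Gamma,\ \text{ for all }w\in[u_a,u_b]. \tag{2.2}$$

### 2.1 Barrier estimates

Let $y^0(v)$ solve the transport problem $\partial_1y+\alpha y=f$ with $y=v$ on $\Gamma^-$.

**Lemma 2.2.** *The operators $S$ and $S^*$ preserve positivity, $\|\widehat J'(v)\|_{L^\infty(\Gamma)}\le C$ for $v\in U^{\rm ad}$, and*

$$\|Sv\|\le C\|v\|_{\Gamma^-}+C\epsilon^{1/4}\|v\|_{\Gamma^+}. \tag{2.3}$$

*If $v\in H^1(\Gamma)$ vanishes at the vertices, then*

$$\|y(v)-y^0(v)\|\le C\epsilon^{1/2}\|v\|_{1,\Gamma}+C\epsilon^{1/4}(1+\|v\|). \tag{2.4}$$

*Proof.* Positivity and $S1\le1$ follow from the maximum principle. Let $A^*z=F$ be bounded, $z|_\Gamma=0$ and $x\in\Gamma$. In $\Omega\cap B(x,\epsilon)$, compare $\pm z$ with a multiple of the supersolution $e^{-2}-\exp(-2|\cdot-x-\epsilon\mathbf n|^2/\epsilon^2)$. This gives

$$|S^*F(x)|\le C\sup_{\Omega\cap B(x,\epsilon)}(|z|+|F|). \tag{2.5}$$

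For $F=1$ we have $0\le z\le1/\alpha$. Hence $S^*1\le C$, which bounds $\widehat J'(v)$. If $\varsigma$ is the distance to the line through an edge in $\Gamma^+$, then also $z\le\alpha^{-1}(1-e^{-\varsigma\sqrt{\alpha/\epsilon}})$. Thus $S^*1\le C\sqrt\epsilon$ on $\Gamma^+$. Since $|Sv|^2\le S(v^2)$, we have $\|Sv\|^2\le\langle v^2,S^*1\rangle$, and (2.3) follows.

For (2.4), suppose first that $y^0=y^0(v)\in H^1(\Omega)$. Then

$$y(v)=y^0+w+S(v-y^0|_\Gamma),$$

where $w\in H_0^1(\Omega)$ solves $Aw=\epsilon\Delta y^0$. The energy estimate and (2.3) give

$$\|y(v)-y^0\|\le C\epsilon^{1/2}\|\nabla y^0\|+C\epsilon^{1/4}\|v-y^0\|_{\Gamma^+}.$$

If $f=0$, then $\|\nabla y^0\|\le C\|v\|_{1,\Gamma}$. Moreover $\|y^0\|_\Gamma\le C\|v\|$, because $y^0$ vanishes on horizontal edges.

If $v=0$, multiply $f$ by $\min\{1,\epsilon^{-1/2}\min_j|x_2-\eta_j|\}$. This changes both solutions by $O(\epsilon^{1/4})$ in $L^2$. The new $y^0$ is bounded and satisfies $\|\nabla y^0\|\le C\epsilon^{-1/4}$. Adding the two cases proves (2.4). ∎

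Let $P$ be the pointwise projection onto $[u_a,u_b]$. By (2.3) we can fix $\vartheta>0$ with $\vartheta(\omega+\|K\|)\le1$ for all $\epsilon$. Then $G(v)=P(v-\vartheta\widehat J'(v))$ is a contraction with factor $1-\vartheta\omega$ and fixed point $u$, so

$$\vartheta\omega\|u-v\|\le\|v-G(v)\|\le2\|u-v\|. \tag{2.6}$$

The Hessian also remains coercive under weights that vary on the scale of an interior layer.

**Lemma 2.3.** *There are constants $C_0,c_0>0$ with the following property. Let $I$ be interior, $\mu=\sqrt{\epsilon d_I}$ and $|I|\ge C_0\mu$. For every point or closed interval $I'\subset I$ there is a weight $0<E(x_2)\le1$, nonincreasing away from $I'$ and equal to $\exp(-c_0\operatorname{dist}(x_2,I')/\mu)$ on $I$, such that*

$$\|Ev\|^2+\|E(\omega+K)v\|^2\le C\langle E(\omega+K)v,Ev\rangle\qquad\forall v\in L^2(\Gamma). \tag{2.7}$$

*Proof.* For large $C_0$, the bound $d_I\ge c|I|$ implies $d_I\ge2\epsilon$, and hence $\mu\ge\epsilon$. For a small constant $c_1$, choose a smooth $\psi(x_2)$ with $\psi'=c_1/\mu$ on $I$, $\psi'=0$ outside $2I$, and

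$$0\le\psi'\le c_1/\mu,\qquad|\psi''|\le Cc_1/\mu^2.$$

The strip $\Omega\cap\{x_2\in2I\}$ has diameter at most $Cd_I$. Take a point $x^*$ in it and put $\phi=2+\arctan((x_1-x_1^*)/d_I)$. Then $\epsilon|\phi''|\le\phi'/2$ everywhere, and $\phi'\ge c/d_I$ in the strip. For small $c_1$,

$$A(\phi e^{\pm\psi})\ge\big(\alpha\phi+\tfrac12\phi'-\epsilon\phi(\psi'^2+|\psi''|)\big)e^{\pm\psi}\ge\alpha\phi e^{\pm\psi}.$$

The same holds for $A^*$ with $4-\phi$ in place of $\phi$. The maximum principle and (2.5) give $Ke^{\pm\psi}\le Ce^{\pm\psi}$.

Since $S$ has a nonnegative Poisson kernel, $K$ has a symmetric nonnegative kernel $\mathsf k$. We have shown that

$$\int_\Gamma\mathsf k(x,x')\,e^{|\psi(x_2)-\psi(x_2')|}\,ds(x')\le C.$$

Put $E=\exp(-c_2\operatorname{dist}(\psi,\psi(I')))$ with $0<c_2\le1$. Then $|E(x_2)/E(x_2')-1|\le c_2e^{|\psi(x_2)-\psi(x_2')|}$. Schur's test gives $\|EKE^{-1}-K\|\le Cc_2$, which is at most $\omega/2$ for small $c_2$. This implies (2.7). ∎

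### 2.2 Analytic regularity

We need two auxiliary problems. A *status* is a measurable map $s:\Gamma\to\{-,0,+\}$. Let $u^s$ minimize $\widehat J$ subject only to $v=u_a$ on $\{s=-\}$ and $v=u_b$ on $\{s=+\}$. Then $\lambda^s=\widehat J'(u^s)$ vanishes on $\{s=0\}$, and $\|u^s\|+\|\lambda^s\|\le C$.

For an edge $e$, let $S_e$ be the analogue of $S$ on the half-plane that contains $\Omega$ and is bounded by the line through $e$. Take the Fourier transform along that line, with frequency $p$. At distance $\varsigma$ from the line, $S_e$ multiplies by $e^{-\kappa(p)\varsigma}$, where

$$2\epsilon\kappa(p)=n_1+\sqrt{n_1^2+4\epsilon(\alpha+\epsilon p^2+in_2p)}.$$

Thus $K_e=S_e^*S_e$ is the Fourier multiplier $1/(2\operatorname{Re}\kappa)$. From $\operatorname{Re}\sqrt{a+ib}\ge\sqrt a$ and $n_1\ge-1$ we obtain

$$\operatorname{Re}\kappa(p)\ge\frac{\sqrt{1+4\epsilon(\alpha+\epsilon p^2)}-1}{2\epsilon}\ge c(1+\epsilon p^2)^{1/2}. \tag{2.8}$$

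A *patch* consists of a convex polygon $D\subset\Omega$, a core $D_0\subset D$, a size $R$ and a derivative $\partial$. There are three types.

- *Strip patch.* For an interior interval $I$, let $R=|I|$, $D=\Omega\cap\{x_2\in2I\}$, $D_0=\Omega\cap\{x_2\in I\}$ and $\partial=\partial_\eta$.
- *One-sided patch.* This is defined in the same way, but we require $R^2\le\epsilon d_I$ and restrict the core to $\xi<1/4$ or to $\xi>3/4$.
- *Square patch.* Let $Q_t$ be the axis-parallel square of half-side $t$ about a given point of $\overline\Omega$. We require that $Q_{3R}$ meet no edge other than possibly one horizontal edge. Then $D=\Omega\cap Q_{2R}$, $D_0=\Omega\cap Q_R$ and $\partial=\partial_1$.

We write $\Gamma_0=\Gamma\cap\overline{D_0}$.

Choose smooth cut-offs $\rho,\chi$ on $\overline D$, with $j$-th derivatives $O(R^{-j})$, such that $\rho=1$ on $D_0$, $\chi=1$ near $\operatorname{supp}\rho$, and $\chi=0$ near the closure of $\partial D\setminus\Gamma$. On a strip patch they depend only on $x_2$. On a one-sided patch they have an additional factor, a fixed function of $\xi$ that vanishes near the far side.

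Put $X=R\rho\,(l'+\xi d',1)$ for the first two types and $X=R\rho\,(1,0)$ for the third. In every case,

$$|X|\le CR,\qquad|\nabla X|\le C,\qquad|D^2X|\le C/R,\qquad|\partial_1X_2|\le C\epsilon/R. \tag{2.9}$$

For small real $t$, the map $\Phi_t=\mathrm{id}+tX$ is a diffeomorphism of $\overline D$ that preserves each side. Let $U_t\phi=\phi\circ\Phi_t$.

A function $\phi$, or an operator $\mathcal B$, is *deformable with bound $B$* if $U_t\phi$, or $U_t\mathcal BU_t^{-1}$, extends holomorphically to a disc $|t|<t_0$ with norm at most $B$. The radius $t_0$ must be independent of $\epsilon$ and of the patch. The norms are $L^2$ norms unless stated otherwise. We write $A_D^{-1}$, $S_D$ and $S_D^*$ for the solution operators on $D$.

**Lemma 2.4.** *The operators $S_D$ and $S_D^*$ are deformable with bound $C$. If $F$ is deformable with bound $B$ and $\mathbf G\in L^2(D)^2$ vanishes near $\operatorname{supp}X$, then $A_D^{-1}(F+\epsilon\nabla\cdot\mathbf G)$ is deformable with bound $C(B+\|\mathbf G\|)$ in the norm $\|w\|_\epsilon=\|w\|+\sqrt\epsilon\|\nabla w\|$.*

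*Proof.* Let $j_t=\det D\Phi_t$ and $M_t=j_tD\Phi_t^{-1}D\Phi_t^{-T}$. The pulled-back problem, with the upper sign for $A$ and the lower sign for $A^*$, is

$$\int_D\epsilon M_t\nabla w\cdot\nabla\varphi\pm\big((1+t\partial_2X_2)\partial_1w-t\,\partial_1X_2\,\partial_2w\big)\varphi+\alpha j_tw\varphi=\int_Dj_t(U_tF)\varphi-\epsilon\mathbf G\cdot\nabla\varphi.$$

Its coefficients are holomorphic in $t$. Take $\varphi=\bar w/(1+t\partial_2X_2)$. The term $\int\partial_1w\,\bar w$ is purely imaginary. By (2.9), the real part of the left-hand side is therefore at least

$$(1-C|t|)\big(\epsilon\|\nabla w\|^2+\alpha\|w\|^2\big)-C|t|\,\epsilon R^{-1}\|\nabla w\|\|w\|.$$

Since $D$ has height at most $4R$, we have $\|w\|\le CR\|\nabla w\|$. The last term is absorbed for small $|t|$. The Lax–Milgram lemma gives a unique solution, holomorphic in $t$, with the stated bound.

Now let $\mathbf G=0$. On $H^2\cap H_0^1(D)$ we have $\|\nabla w\|\le CR\|\Delta w\|$. Hence (2.9) gives

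$$\|\nabla\cdot(M_t\nabla w)-\Delta w\|\le C|t|\|\Delta w\|.$$

By a Neumann series, the solution is holomorphic with values in $H^2(D)$, and

$$\epsilon\|D^2w\|\le C(\|U_tF\|+\|w\|_{1,D})\le C\epsilon^{-1/2}\|U_tF\|.$$

The domain $D$ is uniformly bi-Lipschitz to a rectangle with sides at least $cR$. Consequently

$$\|\nabla w\|_{\partial D}^2\le C\big(R^{-1}\|\nabla w\|^2+\|\nabla w\|\|D^2w\|\big)\le C\|\nabla w\|\|D^2w\|\le C\epsilon^{-2}\|U_tF\|^2.$$

The pulled-back flux is $-\epsilon\,\mathbf n\cdot D\Phi_t^{-T}\nabla w$, so $S_D^*$ is deformable. Finally,

$$U_tS_DU_t^{-1}=j_t^{-1}\,(U_tS_D^*U_t^{-1})^T\,j_t^\partial,$$

where $j_t^\partial$ is the Jacobian along $\partial D$, which is affine in $t$. Thus $S_D$ is deformable too. ∎

**Theorem 2.5.** *Put $C_*=1+\sup_{v\in U^{\rm ad}}\|v\|$. Let $k\ge1$, and let $\phi$ be one of the following functions.*

*(a) $y(v)$ or $\sqrt\epsilon\nabla y(v)$ on $D_0$, or $\sigma(v)$ on $\Gamma_0$, for a strip or square patch. Here $\|v\|\le C_*$, and $v$ is a polynomial of degree at most $k+3$ on each side of $D$ in $\Gamma$.*

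*(b) $u^s$ or $\lambda^s$ on $\Gamma_0$, for a strip or square patch. Here $s$ is constant on each side of $D$ in $\Gamma$.*

*(c) $\sigma(u)-K_e(1_eu)$ on $\Gamma_0\subset e$, for a one-sided or square patch.*

*Then, with a constant $C_1\ge1$ independent of $\epsilon$, $k$, $v$, $s$ and the patch,*

$$\|\partial^n\phi\|\le C_1^{k+n}R^{-n-3}\,n!\qquad(n\ge0). \tag{2.10}$$

*Proof.* On the core, $U_t$ is translation by $tR$ in the variable belonging to $\partial$. By Cauchy's estimates it suffices to show that $\phi$ agrees near the core with a function that is deformable with bound $C^kR^{-3}$.

Let $y=y(v)$, and let $z$ be its adjoint state. Uniqueness of very weak solutions gives

$$\chi y=S_D(\chi v)+A_D^{-1}\big(\chi f+[A,\chi]y\big),\qquad \chi\sigma(v)=S_D^*\big(\chi(y-y^d)+[A^*,\chi]z\big).$$

Here

$$[A,\chi]y=-2\epsilon\nabla\cdot(y\nabla\chi)+(\epsilon\Delta\chi+\partial_1\chi)y,\qquad \|[A^*,\chi]z\|\le CR^{-2}\|z\|_\epsilon.$$

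Both commutators vanish near $\operatorname{supp}X$, and $U_t\chi=\chi$. The data $f,y^d$ are deformable by Assumption 2.1. For $\|v\|\le C$, Lemma 2.4 therefore yields

$$\chi\sigma(v)=S_D^*S_D(\chi v)+h, \tag{2.11}$$

where $h$ is deformable with bound $CR^{-2}$.

(a) Extend $v$ to a function $V$ on $D$, affinely in $\xi$ on a strip patch and constantly in $x_2$ on a square patch. Take $V=0$ if $D$ has no side in $\Gamma$. By Nikolskii's inequality and Bernstein's growth estimate for polynomials, $V$ and its derivatives up to order two, composed with $\Phi_t$, are bounded by $C^kR^{-5/2}$. The claim for $\sigma(v)$ follows from (2.11). For the other two functions, apply Lemma 2.4 to

$$\chi(y-V)=A_D^{-1}\big(\chi(f-AV)+[A,\chi](y-V)\big),$$

and use $U_t\nabla w=D\Phi_t^{-T}\nabla U_tw$.

(b) Let $\Gamma_F$ be the union of the sides on which $s=0$. There $\sigma(u^s)=-\omega u^s$. On the other sides, $\chi u^s$ is invariant under $U_t$. By (2.11), the function

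$$(\omega+1_{\Gamma_F}S_D^*S_D1_{\Gamma_F})(1_{\Gamma_F}\chi u^s)$$

is deformable with bound $CR^{-2}$. The operator in the first bracket is deformable with bound $C$, and its inverse at $t=0$ has norm at most $1/\omega$. By Cauchy's estimate and a Neumann series, the inverse is deformable on a smaller fixed disc. This proves the claim for $u^s$, and (2.11) then gives it for $\lambda^s$.

(c) Let $y_e=S_e(1_eu)$. Let $z_e$ solve $A^*z_e=y_e$ on the half-plane with zero boundary values. By (2.8), $\|y_e\|+\|z_e\|_\epsilon\le C$. The pair $(y-y_e,z-z_e)$ solves the same equations in $\Omega$ as $(y,z)$. It has zero Dirichlet data on $e$, which is the only edge that meets $\operatorname{supp}\chi$. The derivation of (2.11), applied to this pair, gives $\chi\phi=h$. ∎

Put $\theta_1=(2C_1^2)^{-1}$. Suppose we approximate $\phi$ by polynomials of degree $k$ along segments of the core that have direction $\partial$ and parameter length at most $\theta_1R$. By (2.10) and Taylor's formula, the $L^2$ error is at most

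$$CR^{-3}2^{-k}. \tag{2.12}$$

## 3 Local discontinuous Galerkin formulation

A single integer $L$ determines the accuracy. We set

$$k=200L,\qquad \nu=2^{-L/4},\qquad \delta=2^{-24L},\qquad \epsilon_L=\max\{\epsilon,2^{-4L}\}.$$

From now on $L\ge L_0$, where $L_0$ is large and independent of $\epsilon$.

**Controls.** The *root cells* are the intervals $(\eta_{j-1},\eta_j)$ and the horizontal edges, the latter parametrized by $x_1$. A height interval represents the two boundary segments at those heights. A *cell* of level $j$ arises from a root cell by $j$ bisections.

A *partition* $\mathcal Q$ is a tiling of $\Gamma$ by cells of level at most $L$. The space $\mathbb P(\mathcal Q)$ consists of the functions that are polynomials of degree at most $k$ on each segment of each cell. Its $L^2$ projection is $\Pi_{\mathcal Q}$.

For a finite set $Y\subset\Gamma$, call a cell $I$ *regular* if $|I|\le\theta\operatorname{dist}(I,Y)$. Distances are measured in the parameter of the root cell, whose endpoints count as points of $Y$. Let $\mathcal Q_j(Y)$ arise from the root cells by bisecting irregular cells up to level $j$. It has at most $Cj(1+\#Y)$ cells, and its irregular cells have total length at most $C(1+\#Y)2^{-j}$.

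A regular cell lies in the core of a patch whose sides avoid $Y$ and whose size $R$ is a fixed small multiple of $\operatorname{dist}(I,Y)$. We fix $\theta\in(0,1)$ so small that $|I|\le\theta_1R$, and so that the same holds for the horizontal refinement below.

For $w\in\mathbb P(\mathcal Q)$ we define an admissible truncation $\mathcal Pw$. Bisect, up to level $L$, every cell with a segment on which $w-u_a$ or $w-u_b$ changes sign. Put $\mathcal Pw=u_a$ on the cells where a sign change remains, and $\mathcal Pw=Pw$ elsewhere. This multiplies the number of cells by at most $1+4kL$, and

$$\|\mathcal Pw-Pw\|\le C(k\,\#\mathcal Q\,2^{-L})^{1/2}\le\nu\qquad\text{if }\#\mathcal Q\le2^{L/4}. \tag{3.1}$$

The control enters the numerical fluxes through a taper $\chi_{\mathcal Q}$. On $I\in\mathcal Q$ it equals $3t^2-2t^3$, where $t=\min\{1,2^L\operatorname{dist}(\cdot,\partial I)/|I|\}$.

**Mesh.** Let $Y$ be the set of breakpoints of $\chi_{\mathcal Q}$. The height intervals of $\mathcal Q_{24L}(Y)$ cut $\Omega$ into rows. At most two rows are triangles. They are shape regular, have diameter comparable to $\delta$, and are not subdivided.

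Let $\Sigma$ consist of the non-horizontal edges and the points of $Y$ on horizontal edges. In every other row, bisect each element $T$ in the variable $\xi$ while its largest horizontal width exceeds $\max\{\delta,\theta\operatorname{dist}(T,\Sigma)\}$. This defines $\mathcal T_h$, with hanging nodes allowed.

On each such row, $d$ varies by a bounded factor. Each trapezoid is therefore uniformly bi-Lipschitz, through rescaled $(\xi,\eta)$ coordinates, to a rectangle with sides at least $c\delta$.

Let $V_h$ consist of the discontinuous functions that have degree at most $k$ in each of $\xi,\eta$ on the trapezoids and are affine on the triangles. Put $\mathbf W_h=V_h^2$.

There are at most $CL\,\#\mathcal Q$ rows. We have $|\nabla\xi|\le C/d$, and the distance to the non-horizontal edges is at least $c\,d\min\{\xi,1-\xi\}$. Hence these edges, and each remaining point of $\Sigma$, cause $O(1)$ bisections per row and level. The total number of unknowns thus satisfies

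$$N\le C(\#\mathcal Q)^2L^4,\qquad\text{and}\qquad N\le C\,\#\mathcal Q\,L^4\ \text{ if no edge is horizontal}. \tag{3.2}$$

**Scheme.** Let $\mathcal E_h$ be the set of mesh edges and $\mathcal E_h^0$ the set of interior ones. We use the usual averages $\{\cdot\}$ and normal jumps $[\![\cdot]\!]$, with $[\![y]\!]=y\mathbf n$ on $\Gamma$. Let $y^{\rm up}$ be the upwind trace, and let $\mathbf C_{12}$ be edgewise constant with $|\mathbf C_{12}|\le1$. Define

$$\begin{aligned}
b_h(y,\mathbf r)&=\epsilon_L^{1/2}\Big(-(y,\nabla\cdot\mathbf r)_{\mathcal T_h}+\langle\{y\}+\mathbf C_{12}\cdot[\![y]\!],[\![\mathbf r]\!]\rangle_{\mathcal E_h^0}\Big)\\
&=\epsilon_L^{1/2}\Big((\nabla y,\mathbf r)_{\mathcal T_h}-\langle\{\mathbf r\}-\mathbf C_{12}[\![\mathbf r]\!],[\![y]\!]\rangle_{\mathcal E_h^0}-\langle y,\mathbf r\cdot\mathbf n\rangle_\Gamma\Big),\\
c_h(y,w)&=(\alpha y,w)-(y,\partial_1w)_{\mathcal T_h}+\langle y^{\rm up}\beta,[\![w]\!]\rangle_{\mathcal E_h^0}+\langle n_1y,w\rangle_{\Gamma^+}+\langle[\![y]\!],[\![w]\!]\rangle_{\mathcal E_h}.
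\end{aligned}$$

These are the forms of [1], with diffusion $\epsilon_L$ and with coefficient $+1$ in the jump stabilization. For $v\in\mathbb P(\mathcal Q)$, the pair $(y_h(v),\mathbf q_h)\in V_h\times\mathbf W_h$ solves

$$\begin{aligned}
(\mathbf q_h,\mathbf r)+b_h(y_h,\mathbf r)&=-\epsilon_L^{1/2}\langle\chi_{\mathcal Q}v,\mathbf r\cdot\mathbf n\rangle_\Gamma&&\forall\mathbf r\in\mathbf W_h,\\
-b_h(w,\mathbf q_h)+c_h(y_h,w)&=(f,w)+\langle(1+|n_1|1_{\Gamma^-})\chi_{\mathcal Q}v,w\rangle_\Gamma&&\forall w\in V_h.
\end{aligned} \tag{3.3}$$

This system is uniquely solvable because $c_h(w,w)\ge\alpha\|w\|^2+\|[\![w]\!]\|_{\mathcal E_h}^2$. The discrete control problem is

$$\min\big\{\widehat J_h(v):=J(y_h(v),v)\ :\ v\in\mathbb P(\mathcal Q)\cap U^{\rm ad}\big\}. \tag{3.4}$$

It has a unique solution $u_h$. Computing the gradient $\widehat J_h'(v)\in\mathbb P(\mathcal Q)$ takes one solve of (3.3) and one of its transpose.

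**Algorithm 3.1.** Fix $m$ with $(1-\vartheta\omega)^m\le1/16$. Start with $v=u_a$ on the root partition and with $\tau=(u_b-u_a)|\Gamma|^{1/2}$. While $\tau>2^{-L/5}$, do the following.

1. Repeat $m$ times: let $Y$ be the nodes of the current partition, compute $\widehat J_h'(v)$ on $\mathcal Q_L(Y)$, and replace $v$ by $\mathcal P(v-\vartheta\widehat J_h'(v))$.
2. Among the coarsenings $\mathcal Q$ of the current partition with $\|v-\Pi_{\mathcal Q}v\|\le\tau/4$, choose one with the fewest cells.
3. Replace $v$ by $\mathcal P\Pi_{\mathcal Q}v$ and $\tau$ by $\tau/2$.

Return $v$ and its partition.

## 4 Error estimates

We first show that the scheme is accurate on the whole discrete control space.

**Theorem 4.1.** *Let Assumption 2.1 hold. For every partition $\mathcal Q$,*

$$\|y(v)-y_h(v)\|\le\nu\qquad\text{for all }v\in\mathbb P(\mathcal Q)\text{ with }\|v\|\le C_*. \tag{4.1}$$

*Suppose moreover that $\#\mathcal Q\le2^{L/4}$ and $v\in\mathbb P(\mathcal Q)\cap U^{\rm ad}$. If $Y$ is the set of nodes of $\mathcal Q$, then the discrete gradient computed on $\mathcal Q_L(Y)$ satisfies*

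$$\|\widehat J'(v)-\widehat J_h'(v)\|\le C\nu. \tag{4.2}$$

*Proof.* Put $g=\chi_{\mathcal Q}v$. The inequalities of Nikolskii and Markov give

$$\|v-g\|\le Ck2^{-L/2},\qquad\|g\|_{1,\Gamma}\le Ck^22^{3L/2},\qquad\|g\|_{2,e}\le C2^{5L}\ \text{ on each edge }e.$$

Let $y$ be the exact state with datum $g$ and diffusion $\epsilon_L$. By (2.3), and by (2.4) for both diffusion coefficients if $\epsilon<\epsilon_L$, we have $\|y(v)-y\|\le Ck^22^{-L/2}$.

Since $g$ is edgewise in $H^2$ and vanishes at the vertices, it has an $H^2(\Omega)$ extension of norm at most $C2^{5L}$ [21]. The energy estimate and elliptic regularity give

$$\|y\|_{2,\Omega}\le C\epsilon_L^{-3/2}2^{5L}\le CB,\qquad B:=2^{11L}.$$

Put $\mathbf q=-\epsilon_L^{1/2}\nabla y$. Let $\Pi$ be the elementwise orthogonal projection onto $V_h$, for the measure $d\xi\,d\eta$ on trapezoids and $dx$ on triangles. Write $\zeta_y=y-\Pi y$ and $\boldsymbol\zeta_q=\mathbf q-\Pi\mathbf q$. We claim that

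$$\|\zeta_y\|\le C\delta^2B,\qquad\|\boldsymbol\zeta_q\|\le C\delta B. \tag{4.3}$$

On the triangles this is standard. On a trapezoid $T$, the error is bounded by $C$ times the sum of the two one-dimensional projection errors.

- In a direction in which $T$ has size $O(\delta)$, these errors are at most $C\delta^2\|y\|_{2,T}$ and $C\delta\|\mathbf q\|_{1,T}$, because the coordinate lines are straight.
- In the direction $\eta$, the remaining case is a regular row. Theorem 2.5(a) and (2.12) give the bound $C\delta^{-3}2^{-k}$.
- In the direction $\xi$, the remaining case is a width of at most $\theta\operatorname{dist}(T,\Sigma)$. Cover $T$ by the cores of at most $C\delta^{-2}$ square patches of size $R=c\operatorname{dist}(T,\Sigma)$. Summing (2.10) and applying Taylor's formula gives $C\delta^{-4}2^{-k}$.

There are at most $C\delta^{-2}$ elements, and $\delta^{-5}2^{-k}\le\delta^2$. This proves (4.3).

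The one-dimensional inequalities of Markov and Poincaré imply $\|\nabla\Pi\phi\|_T\le Ck^2\|\nabla\phi\|_T$. We combine this with (4.3) and the trace inequality $\|\phi\|_{\partial T}^2\le C(\delta^{-1}\|\phi\|_T^2+\|\phi\|_T\|\nabla\phi\|_T)$ to obtain

$$\|\zeta_y\|_{\partial\mathcal T_h}\le Ck\delta B,\qquad\|\boldsymbol\zeta_q\|_{\partial\mathcal T_h}\le Ck\delta^{1/2}B.$$

The pair $(y,\mathbf q)$ satisfies (3.3). Test the error equations with $e_y=\Pi y-y_h$ and $\mathbf e_q=\Pi\mathbf q-\mathbf q_h$. Use the first form of $b_h$ for $b_h(\zeta_y,\mathbf e_q)$ and the second for $b_h(e_y,\boldsymbol\zeta_q)$.

By (2.1), the operator $d(\eta)\nabla$ preserves the local polynomial spaces on trapezoids, and $d(\eta)$ is the Jacobian of the coordinates. Hence all volume terms that pair a projection error with a derivative vanish. We are left with

$$\begin{aligned}
\|\mathbf e_q\|^2+\alpha\|e_y\|^2+\|[\![e_y]\!]\|^2\le{}&\|\boldsymbol\zeta_q\|\|\mathbf e_q\|+\alpha\|\zeta_y\|\|e_y\|+C\|\zeta_y\|_{\partial\mathcal T_h}\|\mathbf e_q\|_{\partial\mathcal T_h}\\
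&+C\big(\|\zeta_y\|_{\partial\mathcal T_h}+\|\boldsymbol\zeta_q\|_{\partial\mathcal T_h}\big)\|[\![e_y]\!]\|.
\end{aligned}$$

Since $\|\mathbf e_q\|_{\partial\mathcal T_h}\le Ck\delta^{-1/2}\|\mathbf e_q\|$, it follows that $\|y-y_h\|\le Ck^2\delta^{1/2}B=Ck^22^{-L}$. This proves (4.1) for $L\ge L_0$.

For (4.2), apply (4.1) on $\mathcal Q'=\mathcal Q_L(Y)$, which refines $\mathcal Q$. The linear parts of $y(\cdot)$ and $y_h(\cdot)$ then differ by at most $2\nu$ in operator norm on $\mathbb P(\mathcal Q')$. Therefore $\|\Pi_{\mathcal Q'}\widehat J'(v)-\widehat J_h'(v)\|\le C\nu$.

On each regular cell of $\mathcal Q'$, the projection error of $\widehat J'(v)$ is at most $C2^{3L-k}$ by (2.12). The irregular cells have total length at most $C2^{-3L/4}$, and $\widehat J'(v)$ is bounded. This gives (4.2). ∎

To count switching points, we replace the half-plane Hessian by a system of ordinary differential equations. The next lemma bounds the oscillation of such a system independently of the size of its coefficients.

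**Lemma 4.2.** *Let $I$ be a compact interval, $0\le g\in L^\infty(I)$, $t_j\ge0$ and $m_j\ge0$. Let $\pi$ be a polynomial of degree at most $k$. Suppose that $w_1,\dots,w_n\in H^2(I)$ satisfy*

$$w_j''=t_jw_j+m_j\,g\,\zeta,\qquad \zeta=\pi+\sum_{j=1}^nw_j.$$

*Then $\zeta$ has fewer than $2(n+k+1)$ sign changes.*

*Proof.* First let $\pi=0$, $n\ge2$ and all $m_j>0$. We show that there are fewer than $2n$ sign changes.

Put $\mathbf a=(\sqrt{m_j})_j$. Householder reduction gives an orthogonal matrix $O$ with first column $\mathbf a/|\mathbf a|$ such that $M=O^T\operatorname{diag}(t_j)O$ is tridiagonal. After changing signs of the other columns, the off-diagonal entries of $M$ are nonpositive. The matrix $M$ is positive semidefinite, and $W=O^T(w_j/\sqrt{m_j})_j$ satisfies

$$-W''+MW+|\mathbf a|^2g\,W_1\mathbf e_1=0,\qquad\zeta=|\mathbf a|W_1. \tag{4.4}$$

Define a continuous function $\mathcal W$ on the rectangle $I\times[1,n]$ by $\mathcal W(x,i)=W_i(x)$ and linear interpolation in the second variable. Call the $2n$ points of $\partial I\times\{1,\dots,n\}$ *terminals*.

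Let $\mathcal C$ be a component of $\{\mathcal W>0\}$ that meets the bottom side $I\times\{1\}$. We claim that it contains a terminal. Otherwise the functions $\widetilde W_i(x)=W_i(x)1_{\mathcal C}(x,i)$ belong to $H_0^1(I)$. If $(x,i)\in\mathcal C$ and $(x,i\pm1)\notin\mathcal C$, then $W_{i\pm1}(x)\le0$. Hence

$$\widetilde W\cdot MW\ge\widetilde W\cdot M\widetilde W\ge0.$$

Testing (4.4) with $\widetilde W$ gives $\widetilde W=0$, a contradiction. The same argument applies to $\{\mathcal W<0\}$.

Now let $\zeta$ alternate in sign at interior points $x_0<\dots<x_q$. Join each $(x_i,1)$ to a terminal by a path in its component. Order the terminals up the left side and then down the right side. Consecutive paths are disjoint, because $\mathcal W$ has opposite signs on them. Two paths in a rectangle with interlaced endpoints on its boundary must intersect. The terminals reached are therefore strictly increasing, so $q+1\le2n$.

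In the general case, replace $\pi(x)$ by $\pi((e^{hx}-1)/h)=\sum_{i=0}^kp_ie^{ihx}$, where $i$ is an integer index. Each summand solves an equation of the given form with $t=(ih)^2$ and weight zero, so it can be counted as an additional $w_j$. Then replace all zero weights by small positive ones, keeping the initial values at the left endpoint.

By continuous dependence for linear initial value problems, the original $\zeta$ is a uniform limit of functions covered by the first case, with $n+k+1$ components. Any finite sequence of strict sign alternations persists under small uniform perturbations. This proves the lemma. ∎

**Lemma 4.3.** *Let $\epsilon\ge2^{-4L}$. For every edge $e$ there are $n\le CL^2$ pairs $t_j,m_j>0$ such that $\widetilde K=\sum_{j=1}^nm_j(t_j-\partial_x^2)^{-1}$ satisfies $\|K_e-\widetilde K\|\le C2^{-L}$ on $L^2(\mathbb R)$.*

*Proof.* The symbol of $K_e$ is $\epsilon/h(p^2)$, where

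$$h(p^2)=n_1+\tfrac12\sum_\pm\sqrt{n_1^2+4\epsilon(\alpha+\epsilon p^2\pm in_2p)}.$$

This formula shows that $h(t)$ is holomorphic for $|t|<c$ and positive for real $t>-c$, with $c$ independent of $\epsilon$. With $a(t)=n_1^2+4\epsilon\alpha+4\epsilon^2t$, we also have

$$h(t)=n_1+\Big(\tfrac12a(t)+\tfrac12\sqrt{a(t)^2+16\epsilon^2n_2^2t}\Big)^{1/2}.$$

The quadratic under the inner root is positive for $t\ge0$ and nonpositive at the zero of $a$. It therefore has two negative zeros $-r_1,-r_2$, and its square root is $4\epsilon^2\sqrt{t+r_1}\sqrt{t+r_2}$. This function maps the upper half-plane into itself, and hence so does $h$.

We use the following representation theorem [22, Theorems 6.2 and 7.3, applied to $h(\cdot-c)$]. Let $h$ be holomorphic off $(-\infty,-c]$ and positive on $(-c,\infty)$. If $h$ preserves the upper half-plane and $h(+\infty)=\infty$, then $1/h$ is the Stieltjes transform of a positive measure on $[c,\infty)$. Thus

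$$\frac{\epsilon}{h(t)}=\int_{[c,\infty)}\frac{d\mathsf m(r)}{t+r}\qquad\text{with }\mathsf m\ge0.$$

By (2.8), the range $r>r_*:=2^{6L}$ contributes at most $2\epsilon/h(r_*)\le C2^{-L}$ for all $t\ge0$. Split the remaining range into $O(L)$ dyadic intervals. On each of them, replace $\mathsf m$ by its Gauss rule, which has at most $L$ nodes and positive weights and is exact for degree $2L-1$.

On such an interval, the Taylor polynomial of $r\mapsto1/(t+r)$ of that degree about the midpoint has relative error $O(3^{-2L})$, uniformly in $t\ge0$. The symbol is bounded by (2.8), so the lemma follows. ∎

**Theorem 4.4.** *Let Assumption 2.1 hold. For all $L\ge L_0$ and $\epsilon\in(0,1]$, the following hold with $\nu=2^{-L/4}$.*

*(a) There is a piecewise constant status $s$ with at most $CL^5$ jumps such that*

$$\|u-u_a\|_{\{s=-\}}+\|u-u_b\|_{\{s=+\}}+\|\lambda\|_{\{s=0\}}\le C\nu. \tag{4.5}$$

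*(b) There is a partition $\mathcal Q^*$ with at most $CL^6$ cells such that $\|u-\Pi_{\mathcal Q^*}u\|\le C\nu$.*

*Proof.* In Steps 1–3 we assume $\epsilon\ge2^{-4L}$. We call the left-hand side of (4.5) the *defect*. The irregular cells of $\mathcal Q_L(\emptyset)$ have total length $O(2^{-L})$, and on them we put $s=-$. It remains to treat the $O(L)$ regular cells.

*Step 1: short segments.* Call a segment $I'$ of an edge $e$ *short* if it lies in the core of a one-sided or square patch with $|I'|\le\theta_1R$ and $R\ge c2^{-3L}$. We construct a status on $I'$ with $O(L^2)$ jumps and defect $O(2^{-L})$.

By Theorem 2.5(c), (2.12) and Lemma 4.3, there is a polynomial $\pi$ of degree at most $k$ with

$$\|\lambda-(\omega+\widetilde K)(1_eu)-\pi\|_{I'}\le C2^{-L}.$$

Define $\tilde u$ on the line through $e$ as follows. Outside $I'$ it equals $1_eu$. On $I'$ it is the unique admissible function that satisfies (2.2) with the gradient $\tilde\lambda=(\omega+\widetilde K)\tilde u+\pi$. We have $\langle\lambda-\tilde\lambda,u-\tilde u\rangle_{I'}\le0$ and $\widetilde K\ge0$, so

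$$\|u-\tilde u\|_{I'}+\|\lambda-\tilde\lambda\|_{I'}\le C2^{-L}. \tag{4.6}$$

On $I'$ we have $\tilde u=P\zeta$, where $\zeta=-(\pi+\widetilde K\tilde u)/\omega$. Hence $\tilde u-u_a=g(\zeta-u_a)$ with $0\le g\le1$. The functions

$$w_j=-\frac{m_j}\omega\Big((t_j-\partial_x^2)^{-1}\tilde u-\frac{u_a}{t_j}\Big)$$

satisfy $w_j''=t_jw_j+(m_j/\omega)\,g\,(\zeta-u_a)$ on $I'$. Moreover, $\zeta-u_a-\sum_jw_j$ is a polynomial of degree at most $k$. By Lemma 4.2, $\zeta-u_a$ has $O(L^2)$ sign changes. The same holds for $\zeta-u_b$.

Thus $I'$ splits into $O(L^2)$ intervals, on each of which $\tilde u=u_a$, $\tilde u=u_b$ or $\tilde\lambda=0$. By (4.6), the corresponding status has defect $O(2^{-L})$. This settles the regular cells on horizontal edges, since they are short.

*Step 2: regular height intervals.* Let $I$ be such a cell. Put $\mu=\sqrt{\epsilon d_I}\ge c2^{-3L}$ and $H=C_2k\mu$, with a large constant $C_2$. We define $s$ outside $O(k)$ intervals of length at most $4H$. If $|I|\le H$ there is nothing to do, so let $|I|>H$. Then Lemma 2.3 applies.

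Consider the nine statuses $s=(s_1,s_2)$ that equal $s_1$ on $\Gamma^-$ and $s_2$ on $\Gamma^+$. Let $\pi_i^s$ and $\gamma_i^s$ be the $L^2$ projections of $u^s$ and $\lambda^s$ onto polynomials of degree $k$, on the left ($i=1$) and right ($i=2$) segments of $I$. By Theorem 2.5(b) and (2.12), their errors are $O(2^{3L-k})$. According as $s_i$ is $-$, $+$ or $0$, we have $\pi_i^s=u_a$, $\pi_i^s=u_b$ or $\gamma_i^s=0$.

Call component $i$ of $s$ *feasible at $\eta$ with tolerance $t$* if

$$\pi_i^s(\eta)\in[u_a,u_b],\qquad\gamma_i^s(\eta)\ge-t\ \text{ if }s_i=-,\qquad\gamma_i^s(\eta)\le t\ \text{ if }s_i=+.$$

In that case

$$\gamma_i^s(\eta)\big(\pi_i^s(\eta)-w\big)\le(u_b-u_a)t\qquad\text{for all }w\in[u_a,u_b]. \tag{4.7}$$

Let $Z$ consist of the endpoints of $I$ and the real parts of the complex zeros of all nonzero polynomials among

$$\pi_i^s-\pi_i^{s'},\qquad\gamma_i^s-\gamma_i^{s'},\qquad\gamma_i^s\pm2^{-L}.$$

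Then $\#Z\le Ck$. The list contains $\pi_i^s-u_a$ and $\pi_i^s-u_b$, so feasibility with tolerance $2^{-L}$ does not change between consecutive points of $Z$.

Fix $\eta\in I$ with $\operatorname{dist}(\eta,Z)\ge H$. Factoring a polynomial $p$ from the list gives

$$|p(\eta')-p(\eta)|\le\big(e^{k|\eta'-\eta|/H}-1\big)|p(\eta)|. \tag{4.8}$$

Apply (2.7) with $I'=\{\eta\}$ and $v=u^s-u^{s'}$, for which $(\omega+K)v=\lambda^s-\lambda^{s'}$. For large $C_2$ we have $E\le2^{-k}$ outside $I$. Restricting the integrals to $I$ and replacing the functions by their projections therefore causes an error $O(2^{3L-k})$.

Divide by $\int_IE^2\,d\eta'\ge c\mu$. By (4.8), the weighted mean of a product of two listed polynomials equals its value at $\eta$ times $1+O(1/C_2)$. For large $C_2$ these relative errors can be absorbed, and we obtain

$$|\Delta\pi|^2+|\Delta\gamma|^2\le C\sum_{i=1}^2\ell_i\,\Delta\pi_i\,\Delta\gamma_i+2^{-8L}. \tag{4.9}$$

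Here $\Delta\pi=\pi^s(\eta)-\pi^{s'}(\eta)$, $\Delta\gamma=\gamma^s(\eta)-\gamma^{s'}(\eta)$, and $\ell_i>0$ is the arc length per unit height on segment $i$.

We now select a feasible status at $\eta$. For fixed $s_2$, choose $s_1=-$, $0$ or $+$ according as $\pi_1^{(0,s_2)}(\eta)$ lies below, in or above $[u_a,u_b]$. Suppose that $s_1=-$, and compare with $s'=(0,s_2)$. Then

$$\Delta\pi_2\Delta\gamma_2=0,\qquad\Delta\pi_1>0,\qquad\Delta\gamma_1=\gamma_1^s(\eta).$$

So (4.9) forces $\gamma_1^s(\eta)\ge-2^{-4L}$. The case $s_1=+$ is symmetric.

This gives three statuses, one for each $s_2$, whose first components are feasible with tolerance $2^{-4L}$. For any two of them, (4.7) gives $\Delta\pi_1\Delta\gamma_1\le C2^{-4L}$. Choose among the three by the same rule, now using $\pi_2$ of the status with $s_2=0$. By (4.9), the second component is feasible with tolerance $C2^{-2L}\le2^{-L}$.

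The selected status $s$ is thus feasible with tolerance $2^{-L}$ on the whole component $I^*$ of $I\setminus Z$ that contains $\eta$. By (2.2) and (4.7),

$$(\lambda-\gamma^s)(u-\pi^s)\le C2^{-L}\qquad\text{on both segments of }I^*.$$

Let $I'$ be the set of points of $I^*$ at distance at least $H$ from $Z$. Apply (2.7) with this $I'$ and $v=u-u^s$. Since $E=1$ on $I'$ and $E\le2^{-k}$ outside $I^*$, we find

$$\|u-u^s\|_{I'}^2+\|\lambda-\lambda^s\|_{I'}^2\le C2^{-L}.$$

So the constant status $s$ has defect $O(2^{-L/2})$ on $I'$. The cell $I$ contains $O(k)$ such intervals.

In both cases, the untreated part of $I$ is covered by $O(k)$ intervals of length at most $\min\{4H,|I|\}$. One-sided patches of size $R=\frac14\min\{\mu,|I|\}$ exist about every point of $I$, on both sides. Each untreated interval therefore splits into $O(k)$ short segments.

Over all cells we obtain $O(L^3)$ short segments. Step 1 gives $O(L^2)$ jumps on each, and hence $O(L^5)$ jumps in total. The total defect is at most $CL2^{-L/2}\le C\nu$, which proves (a).

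*Step 3: approximation.* Let $s$ be the status from (a). Splitting $\Gamma$ according to $s$ and using (4.5) gives

$$\omega\|u-u^s\|^2\le\langle\lambda-\lambda^s,u-u^s\rangle\le C\nu\big(\|u-u^s\|+\|\lambda-\lambda^s\|\big)\le C\nu\|u-u^s\|.$$

Let $Y$ be the set of jumps of $s$, and put $\mathcal Q^*=\mathcal Q_L(Y)$. It has $O(L^6)$ cells. On each regular cell, $u^s$ is approximated with error $O(2^{3L-k})$ by Theorem 2.5(b) and (2.12). The irregular cells have total length $O(L^52^{-L})$, and $u$ is bounded. This proves (b).

*Step 4: $\epsilon<2^{-4L}$.* Let $\bar u$ and $\bar\lambda$ be the optimal control and its gradient for the diffusion $\epsilon_L$. Take $s$ and $\mathcal Q^*$ from Steps 1–3 for that problem, and put $v=\mathcal P\Pi_{\mathcal Q^*}\bar u$. Then $\|v-\bar u\|\le C\nu$.

The discrete gradient at $v$ is the same for $\epsilon$ and $\epsilon_L$. By (4.2), the two exact gradients at $v$ differ by $O(\nu)$. Applying (2.6) to both problems gives $\|u-v\|\le C\nu$. Consequently $\|u-\bar u\|+\|\lambda-\bar\lambda\|\le C\nu$, and (a) and (b) carry over. ∎

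We can now prove the main result.

**Theorem 4.5.** *Let Assumption 2.1 hold. There are constants $L_0,C,b>0$ such that the following hold for all $L\ge L_0$ and all $\epsilon\in(0,1]$.*

*(a) Algorithm 3.1 solves at most $CL$ linear LDG systems, each with at most $CL^{20+6m}$ unknowns. Its output $v\in U^{\rm ad}$ satisfies*

$$\|u-v\|_{0,\Gamma}+\|y(u)-y_h(v)\|_{0,\Omega}\le C2^{-L/5}.$$

*(b) On the output partition, problem (3.4) has $N\le CL^{20}$ unknowns, and its solution satisfies*

$$\|u-u_h\|_{0,\Gamma}+\|y(u)-y_h(u_h)\|_{0,\Omega}\le C2^{-L/10}\le C\exp(-bN^{1/20}).$$

*If no edge is parallel to $\beta$, the number $20$ in (b) can be replaced by $12$.*

*Proof.* We show by induction that, whenever the loop condition is tested, $\|u-v\|\le\tau$ and the partition has at most $CL^8$ cells. This holds initially.

Each gradient step multiplies the number of cells by at most $CL^3$. All partitions in a pass therefore have at most $CL^{8+3m}\le2^{L/4}$ cells. By (3.1) and (4.2), each step differs from the exact map $G$ by $O(\nu)$. Since $\tau>2^{-L/5}$, after part 1 of the loop we have

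$$\|u-v\|\le\tau/16+C\nu\le\tau/8.$$

Theorem 4.4(b) then gives $\|v-\Pi_{\mathcal Q^*}u\|\le\tau/4$.

At each point of $\Gamma$, take the larger of the current cell and the cell of $\mathcal Q^*$. These cells form a coarsening $\mathcal Q$ with $\#\mathcal Q\le\#\mathcal Q^*$. On each of its cells, either $v$ or $\Pi_{\mathcal Q^*}u$ is a polynomial on each segment. Hence $\|v-\Pi_{\mathcal Q}v\|\le\tau/4$, and part 2 selects at most $CL^6$ cells.

After part 3 there are at most $CL^8$ cells. Since $P$ is nonexpansive and $Pu=u$, the error is at most $\tau/8+\tau/4+\nu\le\tau/2$. This completes the induction. The loop runs $O(L)$ times, so (3.2), (2.3) and (4.1) give (a) and the bounds on $N$.

For (b), estimate (4.1) gives $|\widehat J_h-\widehat J|\le C\nu$ on the discrete admissible set. The output $v$ belongs to that set. By strong convexity and (2.2),

$$\tfrac\omega2\|u-u_h\|^2\le\widehat J(u_h)-\widehat J(u)\le\widehat J(v)-\widehat J(u)+C\nu\le C2^{-L/5}.$$

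The estimate for the state follows from (2.3) and (4.1). ∎

### 4.1 Discussion of Theorem 4.4 and Theorem 4.5

The switching points are counted differently on the two sides of the layer width $\sqrt{\epsilon d}$. Below this width, the Hessian is a half-plane operator up to an analytic remainder, and its Stieltjes structure limits the oscillation. Above it, the optimal control follows one of nine analytic solutions of linear problems. Theorem 4.4 concerns the active set up to a tolerance. It does not assert that the exact active set has finitely many components.

The analysis also gives an a posteriori estimate. For $v$ as in (4.2), the computable quantity $\|v-\mathcal P(v-\vartheta\widehat J_h'(v))\|$ is equivalent to $\|u-v\|$ up to $O(\nu)$, with constants independent of $\epsilon$. This follows from (2.6), (4.2) and the first inequality in (3.1).

The truncation $\mathcal P$ needs only sign tests for polynomials, and the coarsening is a dynamic program on a binary tree. In exact real arithmetic, and given the integrals of $f$ and $y^d$ against the basis functions, the total work of Algorithm 3.1 is therefore polynomial in $L$. The degree of this polynomial depends on $m$, and hence on $\omega$, but not on $\epsilon$.

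The third example of [1] has edges parallel to the flow and a target that jumps across a streamline. It satisfies Assumption 2.1 once a finite upper bound is imposed. The second example has a singular target and is not covered.

The exponents and the choice $k=200L$ were made to keep the proofs short. They are not proposed as practical parameters, and we report no numerical experiments.

## 5 Conclusions

On convex polygons, with constant velocity, positive constant reaction and slabwise analytic data, box-constrained Dirichlet boundary control can be solved to accuracy $\tau$ with a number of unknowns that is polynomial in $|\log\tau|$. The bound is uniform in the diffusion and needs no information about the active set. For this class of problems, an adaptive LDG method is thus both stable and exponentially accurate. Variable velocities, vanishing reaction, three dimensions and the best exponent are not settled here.
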